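# Predicting from Deterministic Predictions without Separability: An Exact Criterion and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction can change the outcome it is about. When the deployed model is deterministic, each feature vector is seen with a single prediction, so the effect of the prediction is confounded with that of the features. Mendler-Dünner, Ding and Wang showed that overparameterization resolves this confounding when the effect is additive, linear and the same for everyone. We remove all three restrictions. For outcomes that depend analytically on the prediction and interact freely with the features, we give a necessary and sufficient condition for identifiability.

We then determine its statistical cost. Suppose the outcome is $s$-smooth in $d$ features, with $s\ge d/2$, and the deployed model has roughness exponent $\beta<s$. The $k$-th order effect of the prediction has minimax rate $n^{-s\theta^k/(2s+d\theta^k)}$, where $\theta=1-\beta/s$. Wide random-feature ReLU networks give this rate with $\beta=3/2$, up to logarithms. Extrapolating a general analytic response over a fixed distance has only a logarithmic rate, whose exponent we also determine.

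## 1 Introduction

A hospital's risk score influences how closely a patient is watched, and therefore how the patient fares. Such predictions are called performative (Perdomo et al., 2020). Before replacing the score, the hospital would like to know

$$M(x,y)=\mathbb E[Y\mid X=x,\ \mathrm{do}(\hat Y=y)],$$

the mean outcome of a patient with features $x$ who is given the prediction $y$. Records collected under a deterministic model $f$ show $M$ only on the graph of $f$.

Mendler-Dünner, Ding and Wang (2022) found that this can be enough. Their Proposition 5 assumes

$$M(x,y)=g(x)+\alpha y,\qquad g\in\mathcal G, \tag{1}$$

for a linear space $\mathcal G$, and identifies $M$ when $f\notin\mathcal G$. Their extensions to nonlinear effects and to discrete predictions keep the separable form $g_1(x)+g_2(y)$, which they regard as necessary for global identification without randomization.

Separability is a strong requirement. It says that a change of score affects a healthy patient exactly as much as a frail one.

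### 1.1 Our work

**An exact criterion.** We let $M$ be analytic in $y$ with values in a class $\mathcal G$, such as a Hölder space. For continuous deterministic $f$, the mechanism is identifiable if and only if $f$ agrees with no member of $\mathcal G$ on any open set. Theorem 1 derives this from one criterion that also covers randomized and discrete models.

**Minimax rates.** Our main result, Theorem 2, gives matching upper and lower bounds, with no logarithmic gap, for each derivative $\partial_y^kM$ at the deployed prediction. It assumes only smoothness of $M$. For polynomial responses it also gives the minimax error of evaluating a new model at any distance from the old one.

The rate is not the one that a single bandwidth suggests. In a window of side $h$, the $k$-th order effect has size $h^{k\beta}$ and competes with a bias $h^s$. This points to the rate $n^{-(s-k\beta)/(2s+d)}$, and to failure once $k\beta\ge s$. The true rate is faster for every $k\ge1$, and it is polynomial for every $k$.

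**Finite networks.** Proposition 5 verifies our roughness assumption for two-layer ReLU networks of finite width. The rates then hold, up to logarithms, once the width reaches $n^{1/(2s)}$.

**Limits of extrapolation.** For general analytic responses, the minimax error at a fixed new prediction is $(\log n)^{-\gamma+o(1)}$ with an explicit $\gamma$ (Theorem 7).

### 1.2 Broader context and related work

Later work on outcome performativity obtains variation in the predictions from other sources. Kim and Perdomo (2023) learn from randomized decisions, and Cheng, Hardt and Mendler-Dünner (2024) use shocks that propagate through time. Outside this literature, Puli, Perotte and Ranganath (2020) and Zhang, Chen and Giessing (2024) replace overlap by structural conditions on derivatives of the outcome function.

The closest statistical results concern spatial confounding, where it is well understood that an exposure rougher than the confounder is informative (Paciorek, 2010). Datta and Stein (2025) characterize when a constant slope between Gaussian fields can be estimated consistently. Huang (2026, Theorem 6) identifies the shape of a nonlinear response to a sufficiently rough covariate. Those two results concern a response shared by all locations. Here each $x$ has its own response curve. To our knowledge, the criterion and the rates for this setting are new.

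Several of our tools are borrowed.

- Our roughness assumption is a higher-order version of the Hölder roughness of Hairer and Pillai (2013). The single step (8) in our upper bound is analogous to the estimate behind their Norris lemma; see also Cass et al. (2015). We add a localized multiscale inequality in empirical norm, and a construction showing that its iterated exponent is optimal.
- The contour integral in Theorem 1 follows the implicit function theorem for Banach algebras (Arens and Calderón, 1955).
- Our estimator is a minimax linear estimator in the sense of Donoho (1994).
- The lower bound uses Abel–Goncharov polynomials (Davis, 1963), with smoothings of $f$ as nodes.
- The smoothness of ReLU features and their link to the Radon transform appear in Bach (2017) and Ongie et al. (2020).

## 2 Predictions as treatments

We use the causal model of Mendler-Dünner, Ding and Wang:

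$$X\sim\mathcal D_X,\qquad \hat Y=f(X,\xi_f),\qquad Y=M(X,\hat Y)+\xi .$$

The variables $X,\xi_f,\xi$ are independent and $\mathbb E\xi=0$. The support of $\mathcal D_X$ is $\mathcal X=[0,1]^d$. Predictions lie in a compact interval $\mathcal Y$ of positive length. For a deterministic model we write $\hat Y=f(X)$.

**Definition 1 (identifiability).** The mechanism is identifiable in a class $\mathcal H$ if any two members of $\mathcal H$ that agree almost surely at $(X,\hat Y)$ agree on $\mathcal X\times\mathcal Y$.

If this holds and $M\in\mathcal H$, population least squares of $Y$ on $(X,\hat Y)$ over $\mathcal H$ returns $M$. This is the strategy of predicting from predictions.

**Notation.** For $s>0$ let $\ell=\lceil s\rceil-1$. The space $C^s$ consists of functions whose derivatives up to order $\ell$ are bounded and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder. We write $\mathcal P$ for the polynomials in $x$ of degree at most $\ell$. Cubes are axis-parallel, and $\|v\|_Q$ is the $L^2$ norm under the uniform distribution on $Q$.

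## 3 Identifying the effect without separability

### 3.1 Problem setup

Let $\mathcal G$ be a Banach algebra of continuous real functions on $\mathcal X$ whose norm dominates the supremum norm. We require that it contain $C^\infty(\mathcal X)$, and that $1/g\in\mathcal G$ for every zero-free $g\in\mathcal G$. Each $C^s$ is an example.

Let $\mathcal A_k(\mathcal G)$ consist of the mechanisms $\sum_{j\le k}g_j(x)y^j$ with $g_j\in\mathcal G$. Let $\mathcal A(\mathcal G)$ consist of all real mechanisms for which $y\mapsto M(\cdot,y)$ extends to a holomorphic map from a complex neighborhood of $\mathcal Y$ into $\mathcal G+i\mathcal G$.

**Definition 2 (local representability).** The predictions are *$k$-representable* if there are a nonempty open set $U\subseteq\mathcal X$ and $g_1,\dots,g_k\in\mathcal G$ such that $\hat Y\in\{g_1(X),\dots,g_k(X)\}$ almost surely on $\{X\in U\}$.

### 3.2 Identifiability through local overparameterization

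**Theorem 1 (Exact criterion).** *Let $k\ge1$.*

*(a) The mechanism is identifiable in $\mathcal A_k(\mathcal G)$ if and only if the predictions are not $k$-representable.*

*(b) It is identifiable in $\mathcal A(\mathcal G)$ if and only if the predictions are not $k'$-representable for any $k'$.*

*(c) If $f$ is deterministic and continuous, both conditions hold if and only if $f$ agrees with no member of $\mathcal G$ on any nonempty open set.*

Thus the hypothesis $f\notin\mathcal G$, imposed on every open set, identifies far more than model (1). The local form is necessary even for the heterogeneous linear effect $g_0(x)+g_1(x)y$. The theorem also shows that a model with finitely many output values never identifies $\mathcal A(\mathcal G)$, even if it is randomized.

## 4 Learning the effect from finite data

### 4.1 Problem setup

From now on $f$ is deterministic and known, and we observe $n$ independent triples $(X_i,\hat Y_i,Y_i)$. The noise is standard normal, and $X$ has a density with values in $[\kappa,1/\kappa]$. The following assumption quantifies overparameterization down to a resolution $h_*\ge0$.

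**Assumption 1 (roughness).** Let $0<\beta<s$ and $L\ge2$.

1. There is $\tilde f$ with $\|\tilde f\|_{C^\beta}\le L$ and $\|f-\tilde f\|_\infty\le Lh_*^\beta$.
2. Every cube $Q\subseteq\mathcal X$ of side $h\ge h_*$ satisfies $\inf_{p\in\mathcal P}\|f-p\|_Q\ge h^\beta/L$.
3. The interval $\mathcal Y\subseteq[-L,L]$ contains the $1/L$-neighborhood of $f(\mathcal X)$.

**Example.** Let $\psi$ be a compactly supported $C^{\ell+1}$ orthonormal wavelet with $\ell+1$ vanishing moments (Daubechies, 1992). For noninteger $\beta$, $f_0\in C^s$ and $\varepsilon>0$, the function

$$f(x)=f_0(x)+\varepsilon\sum_{q\ge0}\sum_{l\in\mathbb Z}2^{-q\beta}\psi(2^qx_1-l)$$

lies in $C^\beta$. On a small cube of side $h$, testing against one wavelet with $2^{-q}\asymp h$ gives part 2, since $f_0$ contributes only $O(h^s)$. Larger cubes follow by passing to a subcube. So models satisfying the assumption with $h_*=0$ lie arbitrarily close to every smooth model.

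We measure the smoothness of a mechanism by

$$\|H\|_{N}=\max_{0\le i\le N}\ \sup_{y\in\mathcal Y}\|\partial_y^iH(\cdot,y)\|_{C^s}.$$

Let $\mathcal S_N$ be the unit ball of this norm, and let $\mathcal M_k=\{\sum_{j\le k}g_j(x)y^j:\|g_j\|_{C^s}\le1\}$. The minimax risk of a functional $T$ is

$$\mathcal R_n(T;\mathcal H)=\inf_{\hat T}\sup_{M\in\mathcal H}\big(\mathbb E(\hat T-T(M))^2\big)^{1/2}.$$

Put

$$\theta=1-\frac\beta s,\qquad \delta_j=n^{-\frac{s\theta^j}{2s+d\theta^j}},\qquad N_j=j+\lceil s/\beta\rceil+\lceil s\rceil .$$

Unless stated otherwise, constants $C$ and $1/c$, including those implicit in $\asymp$, are at most $aL^a$. Here $a$ depends only on $d,s,\beta,\kappa$ and the fixed orders $j,k,N$.

### 4.2 Minimax rates

**Theorem 2 (Minimax rates).** *Let Assumption 1 hold. Fix $k\ge0$ with $2s+d\theta^k>d$, which holds for every $k$ if $s\ge d/2$. Suppose that $n\ge C$ and $h_*\le c\,n^{-1/(2s+d\theta^k)}$. Then the following hold uniformly in $x_0\in\mathcal X$.*

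*(a) For each $N\ge N_k$,*

$$\mathcal R_n\big(\partial_y^kM(x_0,f(x_0));\ \mathcal S_N\big)\asymp\delta_k .$$

*(b) Uniformly in $y\in\mathcal Y$,*

$$\mathcal R_n\big(M(x_0,y);\ \mathcal M_k\big)\asymp\sum_{j=0}^k|y-f(x_0)|^j\,\delta_j .$$

*The lower bounds need neither part 2 of Assumption 1 nor the condition $2s+d\theta^k>d$.*

Taking $y=f_{\rm new}(x_0)$ in (b) gives the error of anticipating a new deployment. By the last sentence of the theorem, no deployed model in $C^\beta$ allows a better rate.

The upper bounds are attained by $\hat T=\sum_iw_iY_i$, where $w$ solves the convex program

$$\min_w\ \sup_{H\in\mathcal H}\Big(T(H)-\sum_iw_iH(X_i,\hat Y_i)\Big)^2+|w|^2. \tag{2}$$

Given the class $\mathcal H$, this estimator needs no knowledge of $\beta$, $L$ or $h_*$.

The proof rests on two lemmas. The first says that a mechanism that is small on the graph of $f$ has small derivatives there.

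**Lemma 3 (Stability).** *Let Assumption 1 hold and fix $j\ge0$. There are constants $c_1,C$ with the following property. Let $0<t\le c_1$ and $h_*\le c_1t$. Let $Q_0\subseteq\mathcal X$ be a cube of side $\rho=t^{\theta^j}$ containing $x_0$. Let $\nu$ be a probability measure on $Q_0$ such that every dyadic subcube $Q$ of side at least $c_1t$ has $\nu(Q)>0$ and*

$$\|v\|_{L^2(\nu(\cdot\mid Q))}\ge\tfrac\kappa2\|v\|_Q\qquad\text{for all }v\in\mathcal P+\mathbb Rf. \tag{3}$$

*Then, for every $H$ with $\|H\|_{N_j}<\infty$,*

$$|\partial_y^jH(x_0,f(x_0))|\le C\rho^s\Big(\|H\|_{N_j}+t^{-s}\|H(\cdot,f(\cdot))\|_{L^2(\nu)}\Big).$$

The second shows that the relation between the two scales $t$ and $\rho$ cannot be improved.

**Lemma 4 (Nearly invisible mechanisms).** *Let part 1 of Assumption 1 hold. There are constants $C_0\ge1$ and $C$, independent of $J$, with the following property. Let $J\ge1$, $\Lambda=C_0J$ and $0<\Lambda t_0^\beta\le1$. Define $t_1,\dots,t_J$ by*

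$$\Lambda t_i^\beta=(\Lambda t_0^\beta)^{\theta^{-i}}, \tag{4}$$

*and suppose $t_J\ge h_*$. For each $x_0\in\mathcal X$ there is a mechanism $H$, polynomial of degree $J$ in $y$ and zero for $|x-x_0|\ge t_0$, such that:*

*(a) $|H(x,f(x))|\le t_J^s$ for all $x\in\mathcal X$;*

*(b) $H(x_0,f(x_0)+r)=t_0^sr^J+\sum_{i=1}^Jb_ir^{J-i}$ with $|b_i|\le t_i^s$;*

*(c) $\|H(\cdot,y)\|_{C^s}\le CJ\max\{1,\ |y-f(x_0)|+C_0t_0^{\beta\wedge1}\}^J$ for all $y\in\mathbb C$.*

### 4.3 Roughness from network width

Consider the network

$$f(x)=\frac1{\sqrt m}\sum_{i=1}^m(a_i+\Delta_i)(w_i\cdot x-b_i)_+ . \tag{5}$$

The initial parameters are independent: $a_i$ is standard normal, $w_i$ is uniform on the unit sphere, and $b_i$ is uniform on $[-\sqrt d,\sqrt d]$. The vector $\Delta$ is the result of training and may depend on all of them.

Gradient training of the output layer on points $x_l'\in\mathcal X$ gives $\Delta_i=m^{-1/2}\sum_l\alpha_l(w_i\cdot x_l'-b_i)_+$ for some coefficients $\alpha$. Hence $\|\Delta\|_\infty=O(m^{-1/2})$ when $\|\alpha\|_1$ is bounded.

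**Proposition 5 (Wide networks are rough).** *Fix $s>3/2$ and $D\ge1$. There is $C=C(d,s,D)$ such that the following holds with probability at least $1-C/m$. For every $\Delta$ with $\|\Delta\|_\infty\le D/\sqrt m$, the network (5) satisfies Assumption 1 with*

$$\beta=3/2,\qquad L=(\log m)^C,\qquad h_*=L/m,\qquad \mathcal Y=[-L,L].$$

The constants in Theorem 2 are polynomial in $L$, and $1/(2s)>1/(2s+d\theta^k)$. This gives the following consequence.

**Corollary 6.** *In the setting of Proposition 5, let $\theta=1-3/(2s)$ and $2s+d\theta^k>d$. Suppose $n^{1/(2s)}\le m\le n^{O(1)}$ and the data are logged after the network is fixed. With probability $1-O(1/m)$ over the initialization, both conclusions of Theorem 2 hold for large $n$, up to powers of $\log n$.*

For $s=3$ and $d=2$, the level, slope and curvature of the response have rates $n^{-3/8}$, $n^{-3/14}$ and $n^{-3/26}$. A finite ReLU network is piecewise affine, so by Theorem 1 it does not give exact identification. At these widths the remaining ambiguity does not affect the exponent.

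### 4.4 Extrapolating analytic responses

Let $\Omega\subset\mathbb C$ be a bounded simply connected domain that contains $\mathcal Y$ and is symmetric about the real axis. Let $\mathcal A_\Omega$ consist of the real mechanisms for which $y\mapsto M(\cdot,y)$ extends holomorphically to $\Omega$ with values in the unit ball of complex $C^s$.

**Theorem 7 (Global extrapolation).** *Let Assumption 1 hold with $h_*=0$. Fix $x_0$ and $y\in\mathcal Y\setminus\{f(x_0)\}$. Let $\phi$ map $\Omega$ conformally onto the unit disc with $\phi(f(x_0))=0$, and set $\gamma=\log|\phi(y)|/\log\theta$. Then, for large $n$,*

$$\frac{(\log\log n)^{-C}}{(\log n)^\gamma}\ \le\ \mathcal R_n\big(M(x_0,y);\mathcal A_\Omega\big)\ \le\ \frac{(\log\log n)^{C}}{(\log n)^\gamma},$$

*where $C$ may depend on everything except $n$.*

No relation between $s$ and $d$ is needed here. If $\Omega$ is the disc of radius $R$ around $f(x_0)$ and $r=|y-f(x_0)|$, then $\gamma=\log(R/r)\big/\log\frac{s}{s-\beta}$.

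## 5 Discussion

### 5.1 Consequences for model updates

Logged deterministic predictions can reveal effects that are nonlinear and differ across individuals. How useful this is depends on the size of the planned update. For responses of degree $k$, an update of size at most $\min_{1\le j\le k}(\delta_0/\delta_j)^{1/j}$ can be evaluated as accurately as the current model, up to constants. For general analytic responses, an update of fixed size needs $\exp(\epsilon^{-1/\gamma+o(1)})$ samples to reach accuracy $\epsilon$. This gives a quantitative basis for the gradual updates that Mendler-Dünner, Ding and Wang recommend.

### 5.2 Limitations and extensions

**Relation to the separable results.** Model (1) allows any linear space $\mathcal G$ and needs $f$ to leave it only somewhere. Theorem 1 requires an algebra $\mathcal G$ and a local condition. In return it covers much larger classes of mechanisms, for which that condition is necessary.

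**Low smoothness.** When $2s+d\theta^k\le d$, we prove only the lower bounds of Theorem 2. The finest scale in the proof then reaches the spacing of the sample. Related problems change rate at low smoothness (Kennedy et al., 2024), and the exact rate here remains open.

**Other training regimes.** Proposition 5 does not cover deep networks or training of the hidden layer. For such models Assumption 1 has to be checked separately. Doing so requires $f$ but no outcome data.

## A Proofs

### A.1 Proof of Theorem 1

The classes are linear. Identifiability therefore fails exactly when some $H\not\equiv0$ in the class satisfies $H(X,\hat Y)=0$ almost surely.

If the predictions are $k$-representable on $U$, take a nonzero smooth $\chi$ supported in $U$. Then $\chi(x)\prod_{i\le k}(y-g_i(x))$ is such an $H$, and it lies in $\mathcal A_k(\mathcal G)$.

Conversely, let $H\in\mathcal A(\mathcal G)$ be such a function, and choose $x_1$ with $H(x_1,\cdot)\not\equiv0$. Choose an open rectangle $D\supset\mathcal Y$ whose closure lies in the domain of holomorphy and whose boundary contains no zero of $H(x_1,\cdot)$. The function $H$ is jointly continuous. By Rouché's theorem, the number of zeros of $H(x,\cdot)$ in $D$, with multiplicity, is finite and constant on an open neighborhood $U_1$ of $x_1$.

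Choose $x_2\in U_1$ to maximize the number $N$ of distinct zeros. We have $N\ge1$ because $\mathbb P(X\in U_1)>0$. Surround these zeros by disjoint closed discs $D_1,\dots,D_N\subset D$, and let $\mu_i$ be their multiplicities. On a neighborhood $U_2\subseteq U_1$ of $x_2$,

$$|H(x,y)-H(x_2,y)|<|H(x_2,y)|\qquad\text{for }y\in\textstyle\bigcup_i\partial D_i .$$

For $x\in U_2$, the disc $D_i$ thus holds $\mu_i$ zeros, and the discs account for all zeros in $D$. By maximality of $N$, the zeros in $D_i$ coincide at one point $z_i(x)$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $U_2$ and equal to one on an open set $U\ni x_2$. The function $\tilde H=\chi H+(1-\chi)H(x_2,\cdot)$ has no zero on $\mathcal X\times\partial D_i$. Zero-free elements of $\mathcal G+i\mathcal G$ are invertible, since $1/g=\bar g/|g|^2$, and inversion is continuous in a Banach algebra. Hence

$$g_j=\operatorname{Re}\ \frac1{2\pi i\mu_j}\oint_{\partial D_j}y\,\frac{\partial_y\tilde H(\cdot,y)}{\tilde H(\cdot,y)}\,dy$$

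belongs to $\mathcal G$. By the residue theorem, $g_j=\operatorname{Re}z_j$ on $U$. Almost surely on $\{X\in U\}$, the prediction is a real zero of $H(X,\cdot)$. So the predictions are $N$-representable, and $N\le k$ if $H\in\mathcal A_k(\mathcal G)$. This proves (a) and (b).

For (c), suppose a continuous $f$ is $k$-representable on $U$. The finitely many closed sets $\{f=g_i\}$ cover a dense subset of $U$, hence all of $U$. One of them has nonempty interior. The converse is immediate. ∎

### A.2 Proof of Lemma 3

By homogeneity assume $\|H\|_{N_j}=1$. Let $K=j+\lceil s/\beta\rceil$, $H_i=\partial_y^iH$ and $F_i(x)=H_i(x,f(x))$. In this proof $\|\cdot\|$ is the norm of $L^2(\nu)$. Put $u_i=\|F_i\|$ for $i<K$, and $u_K=1$.

Call $h$ a *scale* if $h\ge c_1t$ and $h$ is the side of a dyadic subcube of $Q_0$. We choose $c_1$ last. The other constants do not depend on it.

**Step 1: local expansions.** In each dyadic cube $Q$ of scale $h$ choose a point $x_Q$, with $x_{Q_0}=x_0$. Let $p_Q$ be the Taylor polynomial of $\tilde f$ at $x_Q$ of degree $\lceil\beta\rceil-1$, shifted so that $p_Q(x_Q)=f(x_Q)$. Define $e_h=f-p_Q$ on $Q$. Then $|e_h|\le Ch^\beta$, and $p_Q(Q)\subseteq\mathcal Y$ if $c_1$ is small.

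For $i<K$, expand $H_i(x,p_Q(x))$ to order $\ell$ in its second argument around $f(x_Q)$. Then expand each coefficient to order $\ell$ in $x$, and discard the monomials in $x-x_Q$ of degree above $\ell$. Each operation costs at most $Ch^s$. We obtain a function $q_{i,h}$ that lies in $\mathcal P$ on each cube and is within $Ch^s$ of $H_i(x,p_Q(x))$.

Expanding $H_i(x,p_Q(x))$ around $y=f(x)$ instead gives

$$\Big|q_{i,h}-\sum_{l=0}^{K-i-1}F_{i+l}\frac{(-e_h)^l}{l!}\Big|\le C\big(h^s+h^{(K-i)\beta}\big). \tag{6}$$

Write $E_{i,b}(h)=h^s+\sum_{l=b}^{K-i}h^{l\beta}u_{i+l}$. Then

$$\|F_i-q_{i,h}\|\le CE_{i,1}(h),\qquad \|F_i-F_{i+1}e_h-q_{i,h}\|\le CE_{i,2}(h), \tag{7}$$

for $i\le K-1$ and $i\le K-2$ respectively.

**Step 2: gaining one derivative.** Let $i\le K-2$, let $A$ be a power of two, and let $h\le\rho/A$ be a scale. On each cube of side $h$, let $\bar q$ be the value of $q_{i+1,Ah}$ at the center. Equivalence of norms on $\mathcal P$ and (3) give $\|\bar q-q_{i+1,Ah}\|\le CA^{-1}\|q_{i+1,Ah}\|$. By (7),

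$$\|\bar q-F_{i+1}\|\le CA^{-1}u_{i+1}+CE_{i+1,1}(Ah).$$

On each cube, $\bar qe_h+q_{i,h}$ is the constant $\bar q$ times $f$, plus a member of $\mathcal P$. Apply (3) and part 2 of Assumption 1, and sum the squares with weights $\nu(Q)$. Together with (7), this gives

$$h^\beta\|\bar q\|\le C\|\bar qe_h+q_{i,h}\|\le C\big(u_i+E_{i,2}(h)+h^\beta\|\bar q-F_{i+1}\|\big).$$

Combining the last two displays,

$$h^\beta u_{i+1}\le C\big(u_i+E_{i,2}(h)+A^{-1}h^\beta u_{i+1}+h^\beta E_{i+1,1}(Ah)\big),$$

with $C$ independent of $A$. Fix $A\in[2C,4C]$ and absorb the third term. The last term is then at most a constant times $E_{i,2}(h)$. Therefore

$$h^\beta u_{i+1}\le C_1\Big(u_i+h^s+\sum_{l=2}^{K-i}h^{l\beta}u_{i+l}\Big). \tag{8}$$

Rounding down to a scale and enlarging $C_1$ extends (8) to all real $h\in[2c_1t,\rho/A]$.

**Step 3: one scale per derivative.** For $\eta\le1/A$ set

$$\rho_i=t^{\theta^{\min(i,j)}},\qquad h_i=\eta^{K-i}\rho_i\quad(0\le i<K).$$

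For $0\le i\le K$ set $\pi_i=\prod_{l<i}h_l^\beta$ and $U_i=\pi_iu_i$, and let $U^*=\max_iU_i$.

For $l<j$ we have $\rho_l^\beta\rho_{l+1}^s=\rho_l^s$. Thus

$$\rho_i^s\prod_{l<i}\rho_l^\beta=t^s\rho^{\beta(i-j)_+}\qquad(0\le i\le K), \tag{9}$$

where $\rho_K=\rho$. It follows that $\pi_ih_i^s\le t^s$. Since $(K-j)\beta\ge s$, also $U_K\le t^s$.

Because $h_i\le\eta h_{i+1}$, we have $\pi_ih_i^{l\beta}\le\eta^\beta\pi_{i+l}$ for $l\ge2$. Multiplying (8) at $h=h_i$ by $\pi_i$ gives

$$U_{i+1}\le C_1\big(U_i+t^s+K\eta^\beta U^*\big)\qquad(0\le i\le K-2).$$

By induction, $U^*\le C_2(u_0+t^s+\eta^\beta U^*)$ with $C_2$ independent of $\eta$. Take $\eta=\min\{1/A,(2C_2)^{-1/\beta}\}$. Then take $c_1\le\eta^K/2$, so that every $h_i$ is in the range of (8). We obtain $U^*\le C(u_0+t^s)$. By (9),

$$\rho^{l\beta}u_{j+l}\le C\rho^s(1+t^{-s}u_0)\qquad(0\le l\le K-j). \tag{10}$$

**Step 4: evaluation at $x_0$.** Since $e_\rho(x_0)=0$, (6) gives $|F_j(x_0)-q_{j,\rho}(x_0)|\le C\rho^s$. By equivalence of norms, (3) and (7),

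$$|q_{j,\rho}(x_0)|\le C\|q_{j,\rho}\|\le C\big(u_j+E_{j,1}(\rho)\big).$$

Now apply (10). Every constant was obtained from $L$ by a fixed number of sums, products and powers, so the dependence on $L$ is polynomial. ∎

### A.3 Proof of Lemma 4

By (4), the $t_i$ are nonincreasing, at most one, and satisfy

$$t_i^s=\Lambda t_i^\beta\,t_{i-1}^s. \tag{11}$$

**Step 1: smoothing the model.** A function in $C^\beta(\mathcal X)$ extends to $\mathbb R^d$ with its norm enlarged by a factor depending only on $d$ and $\beta$ (Stein, 1970, Chapter VI). Extend $\tilde f$ in this way. Let $\varphi\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\ell$. Put $f_t=\tilde f*\varphi_t$, where $\varphi_t=t^{-d}\varphi(\cdot/t)$.

Let $B$ be the closed ball of radius $t_0$ around $x_0$, and define

$$[v]_t=\sum_{|\alpha|\le\ell+1}\frac{t^{|\alpha|}}{\alpha!}\sup_B|\partial^\alpha v| .$$

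This norm increases with $t$, and $[uv]_t\le[u]_t[v]_t$ by the Leibniz rule. If $v$ is smooth and supported in $B$, then

$$\|v\|_{C^s}\le Ct^{-s}[v]_t\qquad(0<t\le1), \tag{12}$$

as one sees by treating increments shorter and longer than $t$ separately.

We have $t\,\partial_tf_t=\tilde f*\zeta_t$ with $\zeta=-\operatorname{div}(x\varphi)$. The function $\zeta$ and all its derivatives annihilate $\mathcal P$. Subtracting a Taylor polynomial of $\tilde f$ therefore gives $[\partial_tf_t]_t\le Ct^{\beta-1}$. Integrate this in $t$, and use $|\tilde f(x)-\tilde f(x_0)|\le C|x-x_0|^{\beta\wedge1}$ to bound $[f_{t_0}-\tilde f(x_0)]_{t_0}$. For a suitable $C_0$ we obtain

$$\begin{aligned}
[f_u-f_{u'}]_t&\le C_0u'^\beta&&(t\le u\le u'\le1),\\
\sup_{B\cap\mathcal X}|f-f_u|&\le C_0u^\beta&&(h_*\le u\le1),\\
[f_t-f(x_0)]_t&\le C_0t_0^{\beta\wedge1}&&(h_*\le t\le t_0).
\end{aligned}\tag{13}$$

**Step 2: the construction.** Let $z_i=f_{t_i}$. Let $\chi$ be a smooth bump supported in $B$, with $0\le\chi\le1$, $\chi(x_0)=1$ and $[\chi]_{t_0}\le C$. Define

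$$P_0=1,\qquad P_i(x,y)=\int_{z_i(x)}^yP_{i-1}(x,w)\,dw,\qquad H=J!\,t_0^s\,\chi P_J .$$

We suppress the argument $x$. We claim that if $t\le t_i$ and $v$ is a convex combination of functions $f_u$ with $t\le u\le t_i$, then

$$[P_i(v)]_t\le C_0^i\prod_{l=1}^it_l^\beta=J^{-i}(t_i/t_0)^s. \tag{14}$$

The equality follows from (11). For the inequality, write

$$P_i(v)=(v-z_i)\int_0^1P_{i-1}\big(z_i+\lambda(v-z_i)\big)\,d\lambda .$$

The first factor has norm at most $C_0t_i^\beta$ by (13). The argument of $P_{i-1}$ is a convex combination allowed at level $i-1$. Induction proves the claim.

The same induction works in the supremum norm on $B\cap\mathcal X$, with $f$ admitted into the convex combinations. It gives

$$|P_i(x,f(x))|\le J^{-i}(t_i/t_0)^s .$$

Taking $i=J$ proves (a). Since $\partial_y^{J-i}P_J=P_i$, the coefficients in (b) are $b_i=t_0^s\frac{J!}{(J-i)!}P_i(x_0,f(x_0))$. This proves (b).

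**Step 3: smoothness in $x$.** Put

$$A_0=\frac{(y-z_0)^J}{J!},\qquad A_i=\int_{z_i}^y\frac{(y-w)^{J-i}}{(J-i)!}P_{i-1}(w)\,dw\quad(1\le i\le J).$$

Then $A_J=P_J$. Replacing the lower limit $z_i$ in $A_i$ by $z_{i-1}$ gives $A_{i-1}$. This is direct for $i=1$. For $i\ge2$ it follows from integration by parts and $P_{i-1}(z_{i-1})=0$. Telescoping and substituting $w=f_t$,

$$H=t_0^s\chi\,(y-z_0)^J+\sum_{i=1}^J\frac{J!\,t_0^s}{(J-i)!}\int_{t_i}^{t_{i-1}}\chi\,(y-f_t)^{J-i}P_{i-1}(f_t)\,\partial_tf_t\,dt .$$

Let $W$ be the maximum appearing in (c). By (13), $[y-f_t]_t\le W$ for $t_J\le t\le t_0$. By (12), the first term has $C^s$ norm at most $CW^J$. By (12), (14) and (11), the $i$-th summand has $C^s$ norm at most

$$CW^JJ\,t_{i-1}^s\int_{t_i}^\infty t^{\beta-1-s}\,dt\ \le\ CW^J\Lambda\,t_{i-1}^st_i^{\beta-s}=CW^J .$$

Summing proves (c). ∎

### A.4 Proof of Theorem 2

**Upper bounds.** Fix $j\le k$ and write $T_j(H)=\partial_y^jH(x_0,f(x_0))$. Take $t=n^{-1/(2s+d\theta^j)}$ and $\rho=t^{\theta^j}$. Then

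$$\rho^s=\delta_j,\qquad n\rho^dt^{2s}=1,$$

and $nt^d$ is a positive power of $n$. Let $Q_0\ni x_0$ be a cube in $\mathcal X$ of side $\rho$. Let $\nu$ be the empirical distribution of the $n_0$ sample points in it.

We first verify (3). Let $Q$ be a dyadic subcube of side $h\ge c_1t$, and write $v\in\mathcal P+\mathbb Rf$ on $Q$ as $p+\lambda e_h$. Roughness gives $|\lambda|h^\beta\le L\|v\|_Q$. Hence $\sup_Q|\lambda e_h|\le C\|v\|_Q$, then $\|p\|_Q\le C\|v\|_Q$, and so $\sup_Q|v|\le C\|v\|_Q$.

An orthonormal basis of this space under $\mathcal D_X(\cdot\mid Q)$ is therefore bounded by $C$. Apply Chernoff's bound to the number of points in $Q$, and Hoeffding's bound to the entries of the empirical Gram matrix. Except with probability $Ce^{-cnh^d}$, the cube holds at least $cnh^d$ points and the Gram matrix is at least $I/4$. With the density bounds, this implies (3).

There are at most $Ct^{-d}$ such cubes. So for $n\ge C$, with probability at least $1-1/n$, condition (3) holds for all of them and $n_0\ge cn\rho^d$.

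Let $SH$ be the vector of values $H(X_i,\hat Y_i)$ with $X_i\in Q_0$. On this event, Lemma 3 gives

$$|T_j(H)|\le C\delta_j\big(\|H\|_{N_j}+|SH|\big).$$

By the Hahn–Banach theorem, the functional $(H,SH)\mapsto T_j(H)$ extends to all pairs $(H,v)$, $v\in\mathbb R^{n_0}$, with the bound $C\delta_j(\|H\|_{N_j}+|v|)$. Its restriction to the second component is a vector $w^{(j)}$ with

$$|w^{(j)}|\le C\delta_j,\qquad |T_j(H)-w^{(j)}\cdot SH|\le C\delta_j\|H\|_{N_j}.$$

Off the event, put $w^{(j)}=0$. Since $1/n\le\delta_j^2$, the resulting linear estimator $\hat T_j$ has risk at most $C\delta_j$ over $\mathcal S_{N_j}$. This proves the upper bound in (a).

For (b), put $r=y-f(x_0)$. Every $M\in\mathcal M_k$ has $\|M\|_{N_j}\le C$ and $M(x_0,y)=\sum_jr^jT_j(M)/j!$. So $\sum_jr^j\hat T_j/j!$ attains the bound. The objective in (2) is the worst-case conditional mean squared error of a linear estimator, so its minimizer attains both bounds too.

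**Lower bounds.** We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If the sample laws under $M_0$ and $M_1$ have Kullback–Leibler divergence at most one, the minimax risk is at least an absolute constant times $|T(M_1)-T(M_0)|$.

For $0\le J\le k$ let $t_0=\delta_J^{1/s}$. Take $H$ from Lemma 4, or $H=t_0^s\chi$ if $J=0$. By (4),

$$t_0^{\theta^{-i}}\le t_i\le Ct_0^{\theta^{-i}} .$$

In particular $t_J\asymp n^{-1/(2s+d\theta^J)}$ and $t_J\ge h_*$. By Lemma 4(c) and Cauchy's estimates, the coefficients of $H$ as a polynomial in $y$ have $C^s$ norm at most $C$. By Lemma 4(a),

$$\tfrac n2\,\mathbb E\,H(X,f(X))^2\le Cn\,t_0^d\,t_J^{2s}\le C .$$

For small $c$, the mechanisms $0$ and $cH$ thus lie in $\mathcal S_N\cap\mathcal M_k$ and have divergence at most one. Taking $J=k$ gives $T_k(H)=k!\,\delta_k$, which proves (a).

For (b), choose $J$ to maximize $|r|^J\delta_J$. For $1\le i\le J$ and some fixed $\epsilon>0$,

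$$t_i^s\le Cn^{-s\theta^{J-i}/(2s+d\theta^J)}\le Cn^{-\epsilon}\delta_{J-i}.$$

By Lemma 4(b) and the choice of $J$,

$$|H(x_0,y)|\ge(1-Ckn^{-\epsilon})|r|^J\delta_J\ge\frac1{2(k+1)}\sum_{j\le k}|r|^j\delta_j$$

for $n\ge C$. ∎

### A.5 Proof of Proposition 5

Here constants depend only on $d,s,D$, and we may assume $m$ is large. Write $f=f^0+f^\Delta$ for the parts of (5) with coefficients $a$ and $\Delta$. Each event used below fails with probability $O(1/m)$ and does not involve $\Delta$.

**Step 1: counting kinks.** A hyperplane $\{w_i\cdot x=b_i\}$ meets a given ball of radius $h$ with probability at most $h$. Apply Chernoff's bound to balls with dyadic radii and centers on a grid of mesh $1/m$. By a union bound, every ball of radius $h$ centered in $[-1,2]^d$ meets at most $C(mh+\log m)$ hyperplanes.

**Step 2: regularity.** The hyperplanes cut space into at most $(m+1)^d$ cells, and $\nabla f$ is constant on each. Suppose $q$ hyperplanes separate $x$ from $x'$. Given the hidden layer, the coordinates of $\nabla f^0(x)-\nabla f^0(x')$ are centered Gaussian with variance at most $q/m$. Also $|\nabla f^\Delta(x)-\nabla f^\Delta(x')|\le Dq/m$. A union bound over pairs of cells and Step 1 give

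$$|\nabla f(x)-\nabla f(x')|\le C\log m\,\big(|x-x'|+1/m\big)^{1/2}$$

for $x,x'\in[-1,2]^d$ off the hyperplanes. Likewise $|f(0)|+|\nabla f(0)|\le C\log m$.

Let $\tilde f$ be the convolution of $f$ with an even smooth probability kernel of radius $1/m$. Evenness cancels the linear term, so $\|f-\tilde f\|_\infty\le Cm^{-3/2}\log m$. The display controls increments of $\nabla\tilde f$ over distances above $1/m$. It also gives $|\nabla^2\tilde f|\le Cm^{1/2}\log m$, which controls shorter ones. Hence $\|\tilde f\|_{C^{3/2}}\le C\log m$. This proves parts 1 and 3 of Assumption 1.

**Step 3: test functions.** Let $N=\lceil(d+2)\log m\rceil$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ orthogonal to $\mathcal P$. Let $\psi_1,\dots,\psi_N$ be $L^2$-normalized copies of $\psi$, shrunk by the factor $N$, with disjoint supports in the unit cube. For a dyadic cube $Q=x_Q+h[0,1]^d$ define $Z_Q(f)\in\mathbb R^N$ by

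$$Z_Q(f)_l=h^{-3/2}\int f(x_Q+hu)\,\psi_l(u)\,du .$$

By Bessel's inequality, $\inf_{p\in\mathcal P}\|f-p\|_Q\ge h^{3/2}|Z_Q(f)|$.

Let $V(w,b)_l=\int(w\cdot u-b)_+\psi_l(u)\,du$. Since $\mathcal P$ contains the affine functions, $V$ vanishes unless the hyperplane meets the unit cube. Bessel's inequality gives $|V|\le\sqrt d$. With $V_i=V\big(w_i,(b_i-w_i\cdot x_Q)/h\big)$,

$$Z_Q(f)=(mh)^{-1/2}\sum_i(a_i+\Delta_i)V_i .$$

Given the hidden layer, $Z_Q(f^0)$ is centered Gaussian with covariance $\hat\Sigma_Q=(mh)^{-1}\sum_iV_iV_i^\top$. Every hyperplane meeting $Q$ has $|b|\le\sqrt d$, so

$$\mathbb E\hat\Sigma_Q=\Sigma:=\frac1{2\sqrt d}\,\mathbb E_w\int_{\mathbb R}VV^\top db .$$

**Step 4: nondegeneracy.** For a unit vector $v$ let $\Psi=\sum_lv_l\psi_l$. The function $b\mapsto v\cdot V(w,b)$ has compact support. Its second derivative is the integral of $\Psi$ over $\{w\cdot u=b\}$, whose Fourier transform is $\lambda\mapsto\hat\Psi(\lambda w)$. By Plancherel's theorem and polar coordinates,

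$$v^\top\Sigma v=c_d\int|\hat\Psi(\omega)|^2|\omega|^{-d-3}\,d\omega .$$

Since $\|\Psi\|_2=1$ and $\|\nabla\Psi\|_2\le CN$, half of the Fourier mass lies in $|\omega|\le C'N$. Thus $\Sigma\succeq2\sigma^2I$ with $\sigma^2=cN^{-d-3}$.

Each entry of $\hat\Sigma_Q$ is a sum of independent terms bounded by $d/(mh)$, with total variance at most $C/(mh)$. Suppose $mh\ge N^{2d+10}$. By Bernstein's inequality, the entry deviates from its mean by more than $\sigma^2/N$ with probability at most $2e^{-cN^2}$. There are at most $2m^d$ such dyadic cubes, so $\hat\Sigma_Q\succeq\sigma^2I$ for all of them.

On this event, bounding the Gaussian density gives the conditional probability

$$\mathbb P\big(|Z_Q(f^0)|\le\sigma/3\big)\le\Big(\frac2{3\sqrt{2\pi}}\Big)^N\le e^{-N}\le m^{-d-2}.$$

Hence $|Z_Q(f^0)|>\sigma/3$ for all these cubes.

**Step 5: training.** By Step 1, at most $Cmh$ of the $V_i$ are nonzero. So $|Z_Q(f^\Delta)|\le C\sqrt h$, which is at most $\sigma/6$ for $h\le h_1:=c\sigma^2$. Therefore

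$$\inf_{p\in\mathcal P}\|f-p\|_Q\ge\sigma h^{3/2}/6$$

for all dyadic cubes with $N^{2d+10}/m\le h\le h_1$.

An arbitrary cube of side $h\ge4N^{2d+10}/m$ contains such a dyadic cube of side at least $\min(h,h_1)/4$. Passing to it loses at most the factor $(h_1/4)^{(d+3)/2}$, which is of the order of a negative power of $\log m$. This proves part 2. ∎

### A.6 Proof of Theorem 7

Here constants may depend on everything except $n$ and $J$. Put $\tau=|\phi(y)|$, so that $\tau=\theta^\gamma$. Normalize $\phi'(f(x_0))>0$. By symmetry of $\Omega$ and uniqueness of the Riemann map, $\phi$ is real on $\mathcal Y$.

**Lower bound.** The function $\phi\circ f$ lies in $C^\beta$ and vanishes at $x_0$. Apply Lemma 4 to it with

$$J=\Big\lceil\frac{\log\log n}{\log(1/\theta)}\Big\rceil,\qquad t_0=J^{-2/(\beta\wedge1)} .$$

For large $n$ we have $\Lambda t_0^\beta\le C_0/J\le1/e$. So (4) gives $t_J^s\le\exp(-\theta^{-J})\le1/n$.

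By Lemma 4(c), $\|H(\cdot,w)\|_{C^s}\le CJ(1+C_0J^{-2})^J\le C'J$ for $|w|<1$. Hence $M_1(x,y')=H(x,\phi(y'))/(C'J)$ belongs to $\mathcal A_\Omega$. By Lemma 4(a), its divergence from the zero mechanism is at most one.

By (11), $t_i^s\le t_0^s(C_0/J)^i$. So Lemma 4(b) gives

$$|H(x_0,\phi(y))|\ge t_0^s\tau^J\Big(1-\sum_{i\ge1}\Big(\frac{C_0}{J\tau}\Big)^i\Big)\ge\tfrac12t_0^s\tau^J .$$

Since $\tau^J\ge\tau(\log n)^{-\gamma}$, the two-point bound proves the lower bound.

**Upper bound.** Apply Lemma 3 with $j=1$ and uniform $\nu$, at every point of $\mathcal X$. For $\|H\|_{N_1}\le1$, in the notation of A.2, it gives

$$\|F_1\|_\infty\le C\|F_0\|_\infty^\theta . \tag{15}$$

To see this, take $t^s=\|F_0\|_\infty$ when that is at most $c_1^s$, and let $t\to0$ if it is zero. Otherwise (15) is trivial.

Now let $H\in\mathcal A_\Omega$ satisfy $\|F_0\|_\infty\le\epsilon\le1$, and let $J\ge2$. By Cauchy's estimates, $\|\partial_y^iH\|_{N_1}\le B_J:=e^{CJ\log J}$ for $i\le J$. Apply (15) to $\partial_y^iH/B_J$ for $i=0,1,\dots$ in turn. The accumulated constant is at most $C^{1/(1-\theta)}$, so

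$$\|F_i\|_\infty\le CB_J\,\epsilon^{\theta^J}\qquad(i\le J).$$

The Taylor polynomial $p$ of $H(x_0,\cdot)$ at $f(x_0)$ of degree $J-1$ is therefore bounded by $CB_J\epsilon^{\theta^J}$ on $\Omega$. The first $J$ Taylor coefficients of $H(x_0,\phi^{-1}(\cdot))$ at zero equal those of $p\circ\phi^{-1}$, so they obey the same bound. The remaining coefficients have modulus at most one. Thus

$$|H(x_0,y)|\le C\big(B_J\,\epsilon^{\theta^J}+\tau^J\big). \tag{16}$$

The functions $x\mapsto M(x,f(x))$, for $M\in\mathcal A_\Omega$, are uniformly $(\beta\wedge1)$-Hölder. Let $\hat F$ average the outcomes over the cells of a grid of mesh about $n^{-1/(2d)}$. By Chernoff and Gaussian tail bounds, with probability at least $1-1/n$, every cell holds at least $c\sqrt n$ points and

$$\|\hat F-M(\cdot,f(\cdot))\|_\infty\le\epsilon:=n^{-c}.$$

Consider all $M'\in\mathcal A_\Omega$ that satisfy this inequality. Report the midpoint of their values $M'(x_0,y)$, or zero if there are none. On the good event, (16) applies to each $(M'-M)/2$. Off it, the error is at most two.

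Finally, let $J$ be the largest integer with $\theta^J\log n\ge(\log\log n)^2$. Then $J=O(\log\log n)$, and for large $n$,

$$B_J\,\epsilon^{\theta^J}\le e^{-c'(\log\log n)^2},\qquad \tau^J=(\theta^J)^\gamma\le C\,\frac{(\log\log n)^{2\gamma}}{(\log n)^\gamma}.$$

This proves the upper bound. ∎
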